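\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ad}{\mathrm{ad}\,}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fn}{\mathfrak n}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Poisson limits at typical points under regularly varying affine scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a sample $\{Y_i: i\le n\}$ from an arbitrary distribution $F$ on
$\R^d$ and form the point process with masses at $A_n^{-1}(Y_i-x)$.
The matrices $A_n$ shrink in a regularly varying way and may depend on
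$x$ in any manner. We ask which nonzero Poisson limits can occur on a
set of points $x$ of positive probability. For diagonal matrices, at
$F$-almost every point every limit is a homogeneous Poisson process on
a linear subspace. For general matrices, at $F$-almost every point the
mean measure either is the invariant measure on an orbit of a unipotent
affine group, such as the moment curve, or is invariant under a linear
shear. In the plane we obtain the complete list of limits not carried
by a line. Up to linear maps they are the uniform process on the
parabola $(s,s^2)$ and the processes with intensity
$c_\pm|u|^{\alpha-1}$ at $(u,v)$, $\alpha>0$. Each occurs on a set of
probability arbitrarily close to one, so that most points of a
distribution can look like zeros, poles or edges of a density.
\end{abstract}

\noindent{\bf Keywords:} empirical point processes; operator regular
variation; tangent measures; Nikodym sets; nearest neighbours

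\section{Introduction}

The observations nearest to a given location are the raw material of
local statistics, and after rescaling they are usually modelled by a
Poisson process. The shape of that process fixes the limit laws of
nearest-neighbour estimates and tests. One would therefore like to know
which shapes are possible, as one does for sample maxima, without
assuming anything about the underlying distribution.

For independent random vectors $Y_i$ with distribution $F$ on $\R^d$, a
point $x$ and invertible matrices $A_n$, put
\begin{equation}\label{epp}
N^{(n)}=\sum_{i=1}^n\delta_{A_n^{-1}(Y_i-x)} .
\end{equation}
Dabrowski, Ivanoff and Kulik (2006) studied such processes with scalar
norming. They showed that regular variation of $F$ at finitely many
points yields independent Poisson limits, of any positive index and any
homogeneous shape. This covers zeros of a density and corners of a
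copula. It leaves open which limits belong only to exceptional points,
and which can be met at a point drawn from $F$ itself.

For scalar norming, geometric measure theory gives the answer. Building
on Marstrand (1964) and Preiss (1987), Mattila (2005) proved that unique
tangent measures are almost everywhere Haar measures of subgroups. His
theorem allows an anisotropic group of dilations, provided that the same
group is used at every point. Its proof rests on a density theorem for
balls, and this tool is lost once the shape of the window may vary with
$x$. Integrals cannot in general be differentiated along rectangles
parallel to the axes (Saks, 1934), and for tilted rectangles this fails
even for indicators, because of the sets of Nikodym (1927). Yet such
windows are needed to see, for example, the curvature of data lying
along a curve. Affine norming has been studied at infinity and at the
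edge of a sample cloud; see Meerschaert and Scheffler (2001) and Balkema
and Embrechts (2007).

Our aim is a types theorem for (\ref{epp}) at $F$-almost every point. We
assume that $(A_n)$ varies regularly in $n$ and shrinks at a power rate
in every direction. Nothing is assumed about $F$, or about the
dependence of $A_n$ on $x$. For diagonal $A_n$, with arbitrary indices
and slowly varying factors, we show that the limit is almost everywhere
homogeneous on a subspace. For general $A_n$ it is either uniform on an
orbit of a unipotent group or invariant under a shear
(Theorem~\ref{types}). In place of a density theorem we count windows
in the affine group. Two windows showing the same picture can move apart
only along the symmetries of that picture, so a limit with few
symmetries is seen through too few windows to carry any probability.

The second alternative is real. Every operator-homogeneous measure on
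$\R^{d-1}$, multiplied by Lebesgue measure on the line, is a limit on a
set of probability close to one (Theorem~\ref{occur}). The construction
uses sets of integers without square differences. In the plane the two
results meet, and give the complete list of limits not carried by a line
(Theorem~\ref{plane}). For $d\ge3$ we do not determine exactly which
shear-invariant measures occur.

The next section defines regular limits and their symmetry groups.
Section~3 proves the lower bound on symmetry, deduces the types theorem,
constructs the examples and settles the bivariate case. Section~4 draws
consequences for nearest-neighbour tests and for the limits associated
with multivariate extremes.

\section{Notation and background: Regular limits and their symmetries}

For a measure $\mu$ and an invertible affine map $g$, write
$(\mu\circ g)(B)=\mu(gB)$. The Radon measures on $\R^d$ with the vague
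topology form a separable metric space, with a metric $\rho$, and
$\mu\circ g$ is jointly continuous in $\mu$ and $g$. A measure is
\emph{full} if it is not carried by a hyperplane. The letter $C$ denotes
a finite constant which may change from line to line.

An \emph{exponent} is a real matrix $E$ whose eigenvalues have positive
real parts. The smallest of these real parts is $\lambda(E)$. A nonzero
Radon measure $\nu$ is \emph{operator-homogeneous} with exponent $E$ if
\begin{equation}\label{hom}
\nu\circ t^E=t\nu,\qquad t>0 .
\end{equation}
Then $\nu(\{0\})=0$, and $0$ is in the support of $\nu$.

We call a nonzero Radon measure $\nu$ a \emph{regular limit} of $F$ at
$x$, with exponent $E$, if there are invertible matrices $A_n$ such that
\begin{equation}\label{rv}
A_n^{-1}A_{\lfloor tn\rfloor}\to t^{-E}\quad\mbox{for all }t>0
\end{equation}
and
\begin{equation}\label{vague}
nF(x+A_n\,\cdot\,)\to\nu\quad\mbox{vaguely}.
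\end{equation}
By Laplace functionals, (\ref{vague}) holds if and only if $N^{(n)}$
converges in distribution to the Poisson process with mean measure $\nu$
(cf.\ Resnick, 1987, Proposition 3.21). Replacing $n$ by
$\lfloor tn\rfloor$ in (\ref{vague}) gives (\ref{hom}). Scalar norming
by $n^{-1/\alpha}$ times a slowly varying function corresponds to
$E=I/\alpha$. We use one matrix for the whole neighbourhood of $x$, and
do not norm the orthants separately. A point may have several regular
limits, and every invertible linear image of a regular limit is again
one.

Let $\Gamma$ be a closed subgroup of $GL(d,\R)$ containing the $A_n$,
and hence the $t^E$. We shall take either the whole group or the
diagonal matrices. Let $\Aff(\Gamma)$ be the group of affine maps with
linear part in $\Gamma$, written as $(d+1)\times(d+1)$ matrices. An
element $X$ of its Lie algebra has a linear part and a translation part,
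and $X$ is \emph{linear} if the translation part vanishes. A
\emph{shear} is a group $\{e^{sX}:s\in\R\}$ with $X$ linear, nilpotent
and nonzero.

The symmetry group
$$G=\{g\in\Aff(\Gamma):\nu\circ g=\nu\}$$
is closed, and is normalized by $t^E$. Its Lie algebra $\fg$ is
therefore invariant under $\ad E:X\mapsto EX-XE$. Write
$\fg=\fu\oplus\fg_0$, where $\fu$ and $\fg_0$ are the spectral subspaces
of $\ad E$ for the eigenvalues with positive and with nonpositive real
part. The \emph{symmetry index} of $(\nu,E)$ is
$$q=q(\nu,E)=\mathrm{trace}\,(\ad E|_{\fu}).$$

Since $\ad E$ is a derivation, $\fu$ is a Lie algebra. Each $X\in\fu$ is
nilpotent, because its conjugates $t^EXt^{-E}$ tend to $0$ as $t\to0$.
We recall that the exponential maps a Lie algebra of nilpotent matrices
homeomorphically onto a closed group, and carries Lebesgue measure to a
two-sided Haar measure (Corwin and Greenleaf, 1990, Section 1.2). In
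particular, conjugation by $t^E$ multiplies the Haar measure of
$U=\exp\fu$ by $t^q$.

Now let $\fn\ne0$ be any Lie algebra of nilpotent affine generators
which has no nonzero linear element and is invariant under $\ad E$ for
some exponent $E$. The image of a Lebesgue measure on $\fn$ under the
polynomial map $X\mapsto e^X0$ will be called a \emph{unipotent model}.

\begin{lem}\label{proper}
For such $\fn$ the map $X\mapsto e^X0$ is one-to-one, and
$\Omega_B=\{g\in\exp\fn:gB\cap B\ne\emptyset\}$ is compact for every
compact $B\subset\R^d$. A unipotent model is a Radon measure, is
invariant under $\exp\fn$, and is operator-homogeneous.
\end{lem}

\pf If $e^X0=0$ then $X=\log e^X$, a polynomial in $e^X-I$, is linear,
so $X=0$. This gives the first claim. Taking the translation part is
one-to-one on $\fn$ and intertwines $\ad E$ with $E$. Hence
$t^EXt^{-E}\to0$ as $t\to0$ for $X\in\fn$.

Suppose that $|X_k|\to\infty$ while $y_k$ and $e^{X_k}y_k$ lie in $B$.
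There are $t_k\to0$ such that $X_k'=t_k^EX_kt_k^{-E}$ has norm one.
Along a subsequence $X_k'\to X\ne0$. Passing to the limit in
$e^{X_k'}t_k^Ey_k=t_k^Ee^{X_k}y_k$ gives $e^X0=0$, a contradiction. So
the closed set $\Omega_B$ is compact, and the model is Radon. It
inherits invariance from Haar measure. It satisfies (\ref{hom}) once $E$
is divided by the trace of $\ad E$ on $\fn$. \eop

\begin{ex}{\rm If $\fn$ consists of translations, the model is Lebesgue
measure on a linear subspace.}
\end{ex}

\begin{ex}{\rm If $\fn$ is spanned by the vector field
$(1,y_1,\ldots,y_{d-1})$, the model is the measure $ds$ on the moment
curve $(s,s^2/2,\ldots,s^d/d!)$, with $E=\mathrm{diag}(1,\ldots,d)$.
Similarly, the measure $du$ on the graph of a quadratic form $Q(u)$ is a
model. Its group consists of the maps
$(u,v)\mapsto(u+h,\,v+Q(u+h)-Q(u))$.}
\end{ex}

\section{Poisson limits at typical points}

\subsection{A lower bound on symmetry}

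The following theorem takes the place of a density theorem. Its proof is
a form of the dimension reduction of Federer (1970), carried out in the
affine group. The count in the first step is the one used by Bowen
(1971) for the entropy of a group automorphism.

\begin{thm}\label{index}
Let $F$ be any distribution on $\R^d$, and consider regular limits with
norming matrices in $\Gamma$.
\begin{itemize}
\item[(i)] Outside an $F$-null set of points, every regular limit has
$q(\nu,E)\ge1$.
\item[(ii)] For each $s>0$, the points having a regular limit with
$q(\nu,E)<s\lambda(E)$ form a set of $s$-dimensional Hausdorff measure
zero.
\end{itemize}
\end{thm}

\pf Fix a pair $(\nu,E)$ which satisfies (\ref{hom}), has
$t^E\in\Gamma$, and has $q<1$ in case (i) or $q<s\lambda(E)$ in case
(ii). Put $D=2^{-E}$. Let $V$ be an open, symmetric, relatively compact
neighbourhood of the identity in $\Aff(\Gamma)$, and let $\Delta$ be the
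closure of $V^2$.

\medskip\noindent{\it Step 1: a covering in $G$.} Take an open symmetric
neighbourhood $W$ of the identity in $G$ with $W^2\subset V$, and set
$W_m=W\cap D^mWD^{-m}$. For a small fixed $\delta>0$, $W_m$ contains the
exponential of
$$\{X\in\fg:\ |X|<\delta,\ |2^{m\,\ad E}X|<\delta\}.$$
On $\fu$ the map $2^{-m\,\ad E}$ has determinant $2^{-mq}$, and is a
contraction for large $m$. On $\fg_0$ the norm of $2^{m\,\ad E}$ grows
at most polynomially. Hence the left Haar measure of $W_m$ is at least
$C^{-1}m^{-C}2^{-mq}$.

Take a maximal family of disjoint sets $g_iW_m$ with
$g_i\in G\cap\Delta$. It has $\chi\le Cm^C2^{mq}$ members, and the sets
$g_iW_m^2$ cover $G\cap\Delta$. Therefore
\begin{equation}\label{cover}
(G\cap\Delta)D^m\subset\bigcup_{i=1}^{\chi}g_iD^mV .
\end{equation}
Fix $m$ so large that $\chi<2^m$ in case (i), or
$\chi(2\|D^m\|)^s<1$ in case (ii).

\medskip\noindent{\it Step 2: following the windows.} For
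$\epsilon>0$ and an integer $j_0$, let $S$ be the set of $x$ for which
there are $\gamma_j(x)\in\Aff(\Gamma)$, $j\ge j_0$, with
\begin{equation}\label{good}
\gamma_j(x)0=x,\qquad \rho(2^jF\circ\gamma_j(x),\nu)<\epsilon,\qquad
\|\gamma_j(x)^{-1}\gamma_{j+1}(x)-D\|<\epsilon .
\end{equation}
Choose one such sequence for each $x\in S$; no measurability is needed.
For $\gamma\in\Aff(\Gamma)$ put
$S_j(\gamma)=\{x\in S:\gamma_j(x)\in\gamma V\}$.

Let $x,y\in S_j(\gamma)$. Then $g=\gamma_j(x)^{-1}\gamma_j(y)$ lies in
$\Delta$. With $\mu=2^jF\circ\gamma_j(x)$, both $\mu$ and $\mu\circ g$
are within $\epsilon$ of $\nu$. Now if $\mu_k\to\nu$,
$\mu_k\circ g_k\to\nu$ and $g_k\to g_\infty$, then $g_\infty\in G$. By
compactness of $\Delta$, the distance from $g$ to $G\cap\Delta$ is thus
bounded by a quantity depending only on $\epsilon$, which tends to $0$
with $\epsilon$. By (\ref{good}), the same holds for the distance from
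$\gamma_j(y)^{-1}\gamma_{j+m}(y)$ to $D^m$. The left side of
(\ref{cover}) is compact and the right side is open. So if $\epsilon$ is
small enough, depending on $(\nu,E)$ and $m$ but not on $j_0$,
$$\gamma_{j+m}(y)\in\bigcup_{i=1}^{\chi}\gamma_j(x)g_iD^mV .$$
Keeping $x$ fixed and varying $y$, we see that $S_j(\gamma)$ is covered
by $\chi$ sets $S_{j+m}(\gamma')$. By induction, $S_{j_0}(\gamma)$ is
covered by $\chi^k$ sets $S_j(\gamma')$ with $j=j_0+km$.

\medskip\noindent{\it Step 3: the size of the covering.} Discard those
sets which miss $S_{j_0}(\gamma)$, and in each of the others pick a
point $x\in S_{j_0}(\gamma)$. That set is contained in the compact set
$\gamma_j(x)(\Delta0)$. For small $\epsilon$, (\ref{good}) shows that
this compact set has $F$-measure at most $C2^{-j}$ and diameter at most
$C(2\|D^m\|)^k$, with $C$ independent of $k$ and $x$. Letting
$k\to\infty$, we find that $S_{j_0}(\gamma)$ is null, for $F$ in case
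(i) and for Hausdorff measure in case (ii). Countably many sets
$\gamma V$ cover $\Aff(\Gamma)$, so $S$ is null for every $j_0$.

Finally, suppose that $x$ has a regular limit $(\nu',E')$ with
$\rho(\nu',\nu)<\epsilon$ and $\|2^{-E'}-D\|<\epsilon$. Then the maps
$\gamma_j(x)y=x+A_{2^j}y$ satisfy (\ref{good}) for all large $j$. Thus
each pair under consideration has a neighbourhood whose members occur as
limits only on a null set. The space of pairs is separable and
metrizable, so countably many of these neighbourhoods cover all such
pairs. \eop

\subsection{Multivariate case}

\begin{thm}\label{types}
Let $F$ be any distribution on $\R^d$. For $F$-almost every $x$ the
following hold.
\begin{itemize}
\item[(i)] Every regular limit at $x$ is a unipotent model or is
invariant under a shear.
\item[(ii)] Every regular limit at $x$ with diagonal norming matrices is
a multiple of Lebesgue measure on an $E$-invariant linear subspace.
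\end{itemize}
\end{thm}

\pf By Theorem~\ref{index} we may assume $q\ge1$. We claim that
\begin{equation}\label{claim}
\mbox{if $\fu$ has no nonzero linear element, then $\nu$ is a model with $\fn=\fu$.}
\end{equation}
Let $\nu'$ be the restriction of $\nu$ to the complement of the orbit
$U0$. Since the orbit is invariant under $U$ and $t^E$, the measure
$\nu'$ is $U$-invariant and $\nu'\circ t^E=t\nu'$. Let $B$ be a closed
ball, $B_t=t^EB$, and let $\Omega\subset U$ be compact with Haar measure
$|\Omega|=1$. By Fubini's theorem,
$$t\nu'(B)=\int_\Omega\nu'(gB_t)\,dg
=\int_{\Omega B_t}|\{g\in\Omega:y\in gB_t\}|\,\nu'(dy).$$
If $y\in g_0B_t\cap gB_t$ then $g_0^{-1}g\in t^E\Omega_Bt^{-E}$, where
$\Omega_B$ is compact by Lemma~\ref{proper}. The last integrand is
therefore at most $t^q|\Omega_B|$, and
$$\nu'(B)\le t^{q-1}|\Omega_B|\,\nu'(\Omega B_t).$$
As $t\to0$, $\limsup\nu'(\Omega B_t)\le\nu'(\Omega0)=0$. Hence $\nu'=0$.
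The measure $\nu$ thus lives on $U0$, and its pull-back to $U$ is a left
invariant Radon measure, that is, a Haar measure. This proves
(\ref{claim}).

A nonzero linear element of $\fu$ generates a shear preserving $\nu$, so
(i) follows. For (ii) take $\Gamma$ to be the diagonal group. Then
$\ad E$ maps $\fg$ into the translations. Since $\ad E$ is invertible on
$\fu$, the algebra $\fu$ consists of translations, and (\ref{claim})
applies. \eop

\begin{remark}{\rm Condition (\ref{rv}) cannot simply be omitted. Let $F$
be the product of the Cantor distribution $F_c$ and the uniform
distribution on $(0,1)$, and let $x_1$ be in the Cantor set. Along a
subsequence, $2^kF_c(x_1+3^{-k}\,\cdot\,)$ converges to a measure
$\nu_1$ with $\nu_1([-r,r])$ of order $r^{\log2/\log3}$. Let $k_n$ run
through this subsequence so slowly that $2^{k_n}/n\to0$. Then
$A_n=\mathrm{diag}(3^{-k_n},2^{k_n}/n)$ gives the limit
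$\nu_1\times\Leb$ at $(x_1,x_2)$ for all $x_2\in(0,1)$, contrary to the
conclusion of (ii).}
\end{remark}

\subsection{Limits that occur}

\begin{thm}\label{occur}
(i) For every unipotent model $\nu$ there is a distribution $F$ having
$\nu$ as a regular limit at $F$-almost every point.

(ii) Let $d\ge2$, let $\nu_0$ be any operator-homogeneous measure on
$\R^{d-1}$, and let $\eta>0$. There are a distribution $F$ on $\R^d$ and
a compact set of $F$-measure at least $1-\eta$, at every point of which
$\nu_0\times\Leb$ is a regular limit.
\end{thm}

For (ii) we need many points, each lying on a line that avoids all the
others. The digit set below is due to Ruzsa (1984). Hunter, Pohoata,
Verstra\"ete and Zhang (2026) obtained such point--line families from
sets without square differences, and Logunov and Zakharov (2025)
iterated point--line families in a self-affine way. We need in addition
property (c), which lets us place mass along a line without its being
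seen from lines whose base points have another abscissa.

\begin{lem}\label{block}
Let $m\ge3$ and $\beta\ge15$ be integers and $M=5^m$. There is a family
of $2^mM^\beta/625$ pairs $p=(u_p,L_p)$, where $u_p\in[0,1/M]$ and $L_p$
is an affine function on $\R$, such that:
\begin{itemize}
\item[(a)] $|L_p|\le M^\beta/25$ on $[-3,3]$, and the slope of $L_p$ is
at most $3M^{12}$ in absolute value;
\item[(b)] $|L_p(u_p)-L_{p'}(u_p)|\ge1$ whenever $p\ne p'$;
\item[(c)] if $u_p\ne u_{p'}$ then $|L_p-L_{p'}|\ge1$ on $Z(u_p)$, where
$$Z(c)=M^{-6}\Z\cup[c-M^{-4},c+M^{-4}].$$
\end{itemize}
\end{lem}

\pf Put $H=M^9$ and $P=M^{\beta-9}/125\ge M^5$. Let $\mathcal A$ be the
set of integers in $[0,P)$ whose base $5$ digits in positions
$0,2,\ldots,2m-2$ belong to $\{0,2\}$. It has $(2/5)^mP$ elements. If
$0<|i|<M$, then $i^2$ is $5^{2h}$ times an integer congruent to $\pm1$
modulo $5$, for some $h<m$. A difference of two elements of $\mathcal A$
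which is exactly divisible by $5^{2h}$ has a cofactor congruent to
$\pm2$. So $i^2$ is not such a difference.

Write $z=M^7u$ and $z_i=iM^5+1$. Index the pairs by integer triples
$p=(i,a,t)$ with $0\le i<M$, $a\in\mathcal A$ and $0\le t<H/5$. Let
$s\in[0,M)$ be congruent to $t-i$ modulo $M$, and set
$$u_p=M^{-7}z_i,\qquad
L_p(u)=H(i^2+a)+2iM^4(z-z_i)+\big[t+s(z-z_i)\big].$$
The number of pairs is $2^mPH/5$, as required. For $|u|\le3$ we have
$|z-z_i|\le4M^7$. The bracket then lies in $[-4M^8,H/5+4M^8]$, and
$$|L_p(u)|\le H(M^2+P+8M^3+1)\le2PH\le M^\beta/25 .$$
The slope is at most $(2M^5+M)M^7$. This proves (a).

Let $p'=(i',a',t')$ with $(i,a)\ne(i',a')$. At $z=z_i$ the parts of
$L_p$ and $L_{p'}$ outside the brackets differ by
$H((i-i')^2+a-a')$, a nonzero multiple of $H$. For $|z-z_i|\le M^3$ this
difference changes by at most $2M^8$. Hence
$$|L_p-L_{p'}|\ge H-2M^8-(H/5+8M^8)\ge1\quad\mbox{for }|u-u_p|\le M^{-4}.$$
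If $(i,a)=(i',a')$, the difference at $u_p$ is $t-t'$. This proves (b).
Finally, if $u\in M^{-6}\Z$ then $z-z_i\equiv-1$ modulo $M$, so $L_p(u)$
is an integer congruent to $t-s\equiv i$. This completes (c). \eop

\noindent{\bf Proof of Theorem \ref{occur}:} (i) Let $E$ satisfy
(\ref{hom}), let $O$ be the open unit ball, and put
$F=\nu(\,\cdot\cap O)/\nu(O)$. Almost every $x$ is of the form $g0\in O$
with $g\in\exp\fn$. Let $g'$ be the linear part of $g$ and
$A_n=g'(\nu(O)/n)^E$. Then (\ref{rv}) holds, and $nF(x+A_nB)=\nu(B)$ for
bounded $B$ and large $n$.

(ii) We build a probability measure on a compact set, each point of
which lies on a hyperplane that sees very little of this measure. We
then add a small amount of mass to produce the required picture along
all these hyperplanes.

\medskip\noindent{\it Step 1: coordinates.} Write points as
$(y,v)\in\R^{d-1}\times\R$. Let $E_0$ be an exponent of $\nu_0$ and
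$\lambda=\lambda(E_0)$. Take $e\ne0$ in the spectral subspace of $E_0$
for the eigenvalues of real part $\lambda$. For $r<1/2$,
\begin{equation}\label{jordan}
\|r^{E_0}\|\le Cr^{\lambda}\log^d(1/r),\qquad
|r^{-E_0}e|\le Cr^{-\lambda}\log^d(1/r).
\end{equation}
Let $\sigma$ be the restriction of $\nu_0$ to the unit ball. By
(\ref{hom}), the mass of a small ball about $0$ is at most a positive
power of its radius. So $\int|y|^{-\kappa}d\sigma<\infty$ for some
$\kappa\in(0,1)$. Averaging over unit vectors $\xi$, we find one with
$\xi\cdot e\ne0$ and $\int|\xi\cdot y|^{-\kappa}d\sigma<\infty$. Rescale
$e$ so that $\xi\cdot e=1$, and write $u=\xi\cdot y$ from now on. Then
\begin{equation}\label{slab}
\sigma(|u|\le\ell)\le C\ell^\kappa,\qquad \ell>0 .
\end{equation}

\medskip\noindent{\it Step 2: a tree of lines.} Fix an integer
$K\ge\max(14,1/\kappa)$ and put $\beta=K+14$. For $j\ge1$ let
$$M_j=5^{j+2},\qquad \ell_{j+1}=\ell_jM_j^{-K},\qquad
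\omega_j=\omega_{j-1}M_j^{-\beta},\qquad \ell_1=\omega_0=1 .$$
The nodes of the tree are pairs $p=(u_p,L_p)$. The root, in generation
$0$, is $(0,0)$. A node $p$ of generation $j-1$ has the children
$$\Big(u_p+\ell_j\hat u,\ \ u\mapsto L_p(u)+\omega_j\hat L\big((u-u_p)/\ell_j\big)\Big),$$
where $(\hat u,\hat L)$ runs through the family of Lemma~\ref{block}
with $M=M_j$. Generation $j$ has
$\Pi_j=\omega_j^{-1}\prod_{i=1}^j(2^{i+2}/625)$ nodes, and
\begin{equation}\label{rates}
\log\frac1{\ell_j}\sim\frac{K\log5}{2}j^2,\qquad
\log\frac1{\omega_j}\sim\frac{\beta\log5}{2}j^2,\qquad
\log(\Pi_j\omega_j)\sim\frac{\log2}{2}j^2 .
\end{equation}
For $p$ in generation $j$ define an interval and a cell by
$$I_p=[u_p-3\ell_{j+1},u_p+3\ell_{j+1}],\qquad
C_p=\{(y,v):u\in I_p,\ |v-L_p(u)|\le\omega_j/5\}.$$
By (a), the interval and the cell of a child lie in those of its parent.

Consider a branch $p_0,p_1,\ldots$, and let $k>j\ge1$. The function
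$L_{p_k}-L_{p_{k-1}}$ is at most $\omega_{k-1}/25$ in absolute value at
$u_{p_{k-1}}\in I_{p_{j-1}}$. Its slope is at most
$3M_k^{12}\omega_k/\ell_k\le3M_k^{-2}\omega_j/\ell_j$. Hence the
$L_{p_k}$ converge to an affine function $L_*$, and on $I_{p_{j-1}}$
\begin{equation}\label{line}
|L_*-L_{p_j}|\le\sum_{k>j}\Big(\frac{\omega_{k-1}}{25}+\frac{18\,\omega_j}{M_k^2}\Big)
\le\frac{\omega_j}{10}.
\end{equation}
Also $u_{p_k}\to u_*$, where
\begin{equation}\label{centre}
|u_*-u_{p_j}|\le2\ell_{j+1}/M_{j+1}.
\end{equation}
The point $x=(u_*e,L_*(u_*))$ lies in every $C_{p_j}$. These points form
a compact set $\Sigma$, a continuous image of the space of branches. Let
$F_0$ be the law of $x$ when each child is chosen uniformly at random.

\medskip\noindent{\it Step 3: the added mass.} A \emph{column} is the
set of all children of one node which have a given abscissa. Consider a
column in generation $j$, with parent $p$ and abscissa
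$c=u_p+\ell_j\hat u$. For $\ell_{j+1}<|u|\le\ell_j$, let $\pi(u)$ be the
point of $u_p+\ell_jZ(\hat u)$ nearest to $c+u$, the left one in case of
a tie. Then $\pi(u)\in I_p$ and
\begin{equation}\label{round}
|\pi(u)-c-u|\le M_j^{-2}|u| ,
\end{equation}
since the left side vanishes for $|u|\le\ell_jM_j^{-4}$ and never
exceeds $\ell_jM_j^{-6}$. Restrict $\sigma$ to
$\{\ell_{j+1}<|u|\le\ell_j\}$, and let $\tilde\sigma$ be the image of
this restriction under $y\mapsto y+(\pi(u)-u)e$. The \emph{column
measure} is the restriction of $\tilde\sigma\times\Leb$ to the union of
the strips $\{|v-L_{p'}(u)|\le\omega_j/2\}$ over the members $p'$ of the
column.

Fix $\epsilon\in(0,1)$, and let $F_*$ be $F_0$ plus $\epsilon$ times the
sum of all the column measures. For $p$ in generation $j$, let $F^p$ be
the part of $F_*$ which comes from branches through $p$ and from columns
of proper descendants of $p$. By (a), $F^p$ is carried by $C_p$. By
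(\ref{slab}), (\ref{rates}) and $K\kappa\ge1$,
\begin{equation}\label{mass}
F^p(\R^d)\le\frac1{\Pi_j}\Big(1+C\epsilon\sum_{k>j}\Pi_k\omega_k\ell_k^\kappa\Big)
\le\frac{1+C\epsilon}{\Pi_j}.
\end{equation}
In particular $F=F_*/F_*(\R^d)$ is a distribution, and
$F(\Sigma)\ge1-\eta$ if $\epsilon$ is small.

\medskip\noindent{\it Step 4: the mass in a thin strip.} Fix a branch,
and let $\tilde\sigma_j$ belong to the column containing $p_j$. For
small $w>0$ let $T=\{|v-L_*(u)|\le w\}$, and define $J$ by
$\omega_{J+1}<10w\le\omega_J$. Let $1\le j\le J$. By (\ref{line}), the
points of $T$ with $u\in I_{p_{j-1}}$ satisfy
$|v-L_{p_j}(u)|\le\omega_j/5$. This has three consequences.

First, $T$ misses the cell of every sibling $p'$ of $p_j$. Indeed, by
(a) and (b), on $I_{p'}$ we have
$$|L_{p'}-L_{p_j}|\ge\omega_j(1-18M_j^{12-K})\ge0.9\,\omega_j .$$
Second, $T$ has zero mass under the measure of any other column of
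children of $p_{j-1}$. For if $p'$ belongs to such a column, (c) gives
$|L_{p'}-L_{p_j}|\ge\omega_j$ at every abscissa used by that column.
Third, the measure of the column containing $p_j$ agrees on $T$ with
$\tilde\sigma_j\times\Leb$. Applying these facts for $j=1,\ldots,J$ in
turn, we obtain
\begin{equation}\label{strip}
F_*=\epsilon\sum_{j=1}^J\tilde\sigma_j\times\Leb+F^{p_J}\qquad\mbox{on }T.
\end{equation}
Put $\delta=\log2/(\beta\log5)$. By (\ref{slab}), (\ref{rates}) and
(\ref{mass}), as $w\to0$,
\begin{equation}\label{errors}
F^{p_J}(\R^d)\le w^{1+\delta+o(1)},\qquad
\sigma(|u|\le\ell_{J+1})\le w^{\delta+o(1)} .
\end{equation}

\medskip\noindent{\it Step 5: the limit.} Fix $b>1/\delta$. Define an
affine map $\gamma_r$ with $\gamma_r0=x$ by
$$\gamma_r^{-1}(y,v)=\big(r^{-E_0}(y-u_*e),\ r^{-b}(v-L_*(u))\big).$$
Let $f$ be continuous with compact support, contained in $\{|v|\le R\}$,
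and put $\bar f(y)=\int f(y,v)\,dv$. Apply (\ref{strip}) with $w=Rr^b$.
By (\ref{errors}), as $r\to0$,
\begin{equation}\label{main}
r^{-1-b}\int f\,d(F_*\circ\gamma_r)
=\frac{\epsilon}{r}\int_{|u|>\ell_{J+1}}\bar f\big(r^{-E_0}(y+h(u)e)\big)\,\sigma(dy)+o(1).
\end{equation}
Here $h(u)=\pi(u)-u-u_*$, with $\pi$ taken from the column of $p_j$ when
$\ell_{j+1}<|u|\le\ell_j$. In that range $|h(u)|\le|u|/M_j$, by
(\ref{centre}) and (\ref{round}).

Suppose that $r^{-E_0}y$ or $r^{-E_0}(y+h(u)e)$ lies in the support of
$\bar f$. Since $|u+h(u)|\ge|u|/2$, (\ref{jordan}) gives
$|u|\le Cr^\lambda\log^d(1/r)$. By (\ref{rates}), the corresponding $j$
is at least $C^{-1}\sqrt{\log(1/r)}$. Therefore, uniformly over such
$y$,
$$|h(u)\,r^{-E_0}e|\le C\,5^{-j}\log^{2d}(1/r)\to0 .$$
The function $\bar f$ is uniformly continuous, and
$r^{-1}\sigma\circ r^{E_0}$ coincides with $\nu_0$ on any given bounded
set when $r$ is small. So we may delete $h(u)e$ from (\ref{main}) at a
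cost $o(1)$. By (\ref{errors}) we may then delete the restriction
$|u|>\ell_{J+1}$ as well. Thus
$$r^{-1-b}F_*\circ\gamma_r\to\epsilon\,\nu_0\times\Leb .$$
The linear part of $\gamma_r$ is a fixed matrix, depending on the slope
of $L_*$, times $\mathrm{diag}(r^{E_0},r^b)$. With $r=n^{-1/(1+b)}$ it
satisfies (\ref{rv}) for $E=\mathrm{diag}(E_0,b)/(1+b)$. The constant
factor $\epsilon/F_*(\R^d)$ in the limit is removed by rescaling $v$.
\eop

\subsection{Bivariate case}

\begin{thm}\label{plane}
Let $F$ be any distribution on $\R^2$. For $F$-almost every $x$, every
full regular limit at $x$ is an invertible linear image of one of the
following:
\begin{itemize}
\item[(I)] the measure $ds$ on the parabola $\{(s,s^2):s\in\R\}$;
\item[(II)] the measure
$(c_+1_{\{u>0\}}+c_-1_{\{u<0\}})|u|^{\alpha-1}\,du\,dv$, where
$\alpha>0$, $c_\pm\ge0$ and $c_++c_->0$.
\end{itemize}
Conversely, for each of these measures and each $\eta>0$, there is a
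distribution $F$ having it as a regular limit on a set of $F$-measure at
least $1-\eta$.
\end{thm}

\pf The converse is contained in Theorem~\ref{occur}. For the direct
part we may assume $q\ge1$, with $\Gamma=GL(2,\R)$.

Suppose first that $\fu$ has no nonzero linear element, so that
$\dim\fu\le2$ and (\ref{claim}) applies. If $\dim\fu=2$, the orbit $U0$
is open, and it is closed by Lemma~\ref{proper}. It is thus the whole
plane. Since $U$ preserves area, $\nu$ is a multiple of Lebesgue
measure, which is of type (II). If $\fu$ is spanned by one element, with
linear part $L$ and translation part $y$, then $L^2=0$ and the orbit is
$sy+s^2Ly/2$. As $\nu$ is full, it is of type (I).

Now let $X\in\fu$ be linear and nonzero. A linear space of nilpotent
$2\times2$ matrices has dimension at most one, so $X$ is an eigenvector
of $\ad E$, with a positive eigenvalue. It follows that $E$ preserves
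the kernel of $X$ and has distinct real eigenvalues. In suitable
coordinates,
$$X(u,v)=(0,u),\qquad E=\mathrm{diag}(a,b),\qquad 0<a<b .$$
Write $\nu=\nu_1+\nu_2$, where $\nu_2$ is the restriction of $\nu$ to
the axis $u=0$. In the coordinates $(u,v/u)$ the shear acts by
translation. Hence $\nu_1=\mu(du)\,dv$ for a measure $\mu$ on
$\R\setminus\{0\}$, and $\mu\ne0$ because $\nu$ is full. By (\ref{hom}),
$\mu(t^aB)=t^{1-b}\mu(B)$. Since $\mu$ is finite near $0$, we have
$b<1$, and $\nu_1$ is of type (II) with $\alpha=(1-b)/a$.

It remains to exclude $\nu_2\ne0$. In that case (\ref{hom}) shows that
$\nu_2$ has a density $c'_\pm|v|^{1/b-1}$ on the axis, which no nonzero
translation preserves. Every $g\in U$ preserves the singular part
$\nu_2$ of $\nu$, and hence the axis. Being unipotent, $g$ acts on the
axis by a translation, so $g0=0$. Thus $\fu$ is spanned by $X$, and
$q=b-a<1$, a contradiction. \eop

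\section{Applications}

\subsection{Local density estimation}

Bandwidths are commonly chosen separately for each coordinate and each
location. Theorem~\ref{types} restricts the rates at which this can lead
to a Poisson limit.

\begin{cor}
For any $F$ on $\R^d$ and $F$-almost every $x$ the following holds. If
$A_n=\mathrm{diag}(a_{n,1},\ldots,a_{n,d})$, where $a_{n,i}$ is
regularly varying with index $-\lambda_i<0$, and $N^{(n)}$ has a nonzero
Poisson limit, then $\sum_{i\in I}\lambda_i=1$ for some
$I\subset\{1,\ldots,d\}$.
\end{cor}

\pf The limit is a Lebesgue measure on a subspace invariant under
$E=\mathrm{diag}(\lambda_i)$. By (\ref{hom}), $E$ has trace one on that
subspace. \eop

Dabrowski, Ivanoff and Kulik (2006) proposed a test for a zero of the
density, based on the ratio of the distances to the first two neighbours
on one side. Under their null hypothesis this ratio is asymptotically
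uniform. A natural planar version uses the two smallest abscissae
$u_{(1)}\le u_{(2)}$ among the points of $N^{(n)}$ in the half-strip
$\{u>0,\ |v|\le1\}$.

\begin{cor}
For any $F$ on $\R^2$, at $F$-almost every point, diagonal norming with
a full regular limit makes $u_{(1)}/u_{(2)}$ asymptotically uniform on
$[0,1]$. On the other hand, for any $\alpha,\eta>0$ there is an $F$ such
that, on a set of probability at least $1-\eta$, some affine norming
with a full regular limit makes $(u_{(1)}/u_{(2)})^\alpha$
asymptotically uniform.
\end{cor}

\pf If the limiting intensity on the half-strip is $cu^{\alpha-1}$, the
$\alpha$th powers of the abscissae form a homogeneous Poisson process,
and the ratio of its first two points is uniform. Apply
Theorems~\ref{types}(ii) and \ref{plane} and the continuous mapping
theorem. \eop

Thus, whenever a full regular limit exists, the test has its nominal
asymptotic level at typical points for windows parallel to the axes.
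With tilted windows it can signal a gap at nearly every point of the
distribution.

\subsection{Multivariate extremes}

The limits for joint extremes of a bivariate copula are homogeneous
measures on a quadrant. In the plane, full limits of this kind are
confined to very small sets, whatever regularly varying norming is used.

\begin{cor}
For any $F$ on $\R^2$, the points having a full regular limit carried by
a closed quadrant form a set of $F$-measure zero and Hausdorff dimension
zero.
\end{cor}

\pf The origin is a corner of the closed convex hull of the support of
$\nu$. This hull has at most countably many corners, so the connected
group $U$ fixes the origin. If $\nu$ were invariant under a shear, its
support would contain a whole line, because $\nu$ is full. Hence $\fu=0$
and $q=0$. Apply Theorem~\ref{index}, with $s$ arbitrarily small. \eop

A single extra coordinate changes this. By Theorem~\ref{occur}(ii), the
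product of any such corner limit with Lebesgue measure on the line is a
regular limit of some distribution on $\R^3$, on a set of probability
arbitrarily close to one.

\section*{References}
\begin{description}
\item Balkema, G. and Embrechts, P. (2007). {\it High Risk Scenarios and
Extremes: A Geometric Approach}. European Mathematical Society, Z\"urich.

\item Bowen, R. (1971). Entropy for group endomorphisms and homogeneous
spaces. {\it Trans. Amer. Math. Soc.} {\bf 153}, 401--414.

\item Corwin, L. and Greenleaf, F. P. (1990). {\it Representations of
Nilpotent Lie Groups and Their Applications, Part I}. Cambridge
University Press.

\item Dabrowski, A., Ivanoff, G. and Kulik, R. (2006). Poisson limits
for empirical point processes. arXiv:math/0605400.

\item Federer, H. (1970). The singular sets of area minimizing
rectifiable currents with codimension one and of area minimizing flat
chains modulo two with arbitrary codimension. {\it Bull. Amer. Math.
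Soc.} {\bf 76}, 767--771.

\item Hunter, Z., Pohoata, C., Verstra\"ete, J. and Zhang, S. (2026).
Large point-line matchings and small Nikodym sets. arXiv preprint.

\item Logunov, A. and Zakharov, D. (2025). A fractal-like configuration
of point-line pairs for the minimal distance problem. arXiv preprint.

\item Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of
$n$-space. {\it Trans. Amer. Math. Soc.} {\bf 113}, 369--392.

\item Mattila, P. (2005). Measures with unique tangent measures in
metric groups. {\it Math. Scand.} {\bf 97}, 298--308.

\item Meerschaert, M. M. and Scheffler, H.-P. (2001). {\it Limit
Distributions for Sums of Independent Random Vectors}. Wiley, New York.

\item Nikodym, O. (1927). Sur la mesure des ensembles plans dont tous
les points sont rectilin\'eairement accessibles. {\it Fund. Math.}
{\bf 10}, 116--168.

\item Preiss, D. (1987). Geometry of measures in $\R^n$: distribution,
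rectifiability, and densities. {\it Ann. of Math.} {\bf 125}, 537--643.

\item Resnick, S. I. (1987). {\it Extreme Values, Regular Variation, and
Point Processes}. Springer, New York.

\item Ruzsa, I. Z. (1984). Difference sets without squares. {\it Period.
Math. Hungar.} {\bf 15}, 205--209.

\item Saks, S. (1934). Remark on the differentiability of the Lebesgue
indefinite integral. {\it Fund. Math.} {\bf 22}, 257--261.
\end{description}

\end{document}
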